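\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,times}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{A short analysis of dependent rounding for partition systems with knapsack constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The knapsack-partition rounding (KPR) algorithm of Harris, Pensyl, Srinivasan and Trinh preserves a partition constraint and $m$ linear constraints, and leaves $O(t)$ entries fractional. Their main theorem says that its output behaves almost like independent rounding, with an error of order $m^2/t$. We give a short proof of this theorem for the unchanged algorithm, in two-sided form and under a weaker hypothesis on $t$. The proof rests on one inequality for a product of linear factors. The same inequality shows that a variant of the algorithm has error of order $m/t$, which is optimal.

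We also derive their other main tool, a tail bound for variables of unbounded variance, from one application of Markov's inequality.
\end{abstract}

\section{Introduction}
Many clustering algorithms end with the same rounding problem. The candidate centers form a finite set $U$, which is divided into blocks by a partition $\cG$. A linear program supplies a vector $y \in [0,1]^U$ with total mass one in each block, and one center must be chosen from each block. There are also $m \geq 1$ budgets, such as costs or quotas for demographic groups, given by the rows of a matrix $M$.

Choosing independently in each block, with probabilities $y$, is called \emph{independent selection}. It misses a set $W \subseteq U$, for instance the centers near some client, with probability
$$
Q(W,y) = \prod_{G \in \cG} \bigl(1 - y(W \cap G)\bigr).
$$
But it may overspend the budgets. Harris, Pensyl, Srinivasan and Trinh \cite{HPST} showed that one can keep $My$ fixed and still control every $Q(W,\cdot)$, provided a few entries remain fractional. Their knapsack median and knapsack center algorithms are applications of this theorem and of a tail bound that handles the remaining entries. We give simpler proofs of both results. The reductions from the clustering problems are unaffected, and we do not repeat them.

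\subsection{Dependent rounding and near-independence}
The KPR algorithm takes an integer $t > 12m$ and returns a vector $\tilde Y$ with at most $2t$ fractional entries. For a set of blocks $\cD$, let $W \wedge \cD$ be the part of $W$ lying in those blocks. The main theorem of \cite{HPST} (Theorem 3.1 there) states that if $|\cD| = d$ and $t \geq 5000 m (d+1)$, then
\begin{equation}
\label{eq:original}
\E[Q(W,\tilde Y)] \leq Q(W,y) + Q(W \wedge \cD, y) \bigl( e^{O((d+1)^2 m^2/t)} - 1 \bigr) \qquad \text{for all $W \subseteq U$.}
\end{equation}
Taking $\cD = \emptyset$ gives an additive error $O(m^2/t)$, however large $W$ is. Taking $\cD$ to be the blocks that meet $W$ gives a multiplicative error.

Dependent rounding goes back to pipage rounding \cite{AS} and its randomized form \cite{Srin}. Byrka et al.\ \cite{BPRST} obtained near-independence on small sets of variables under one constraint. The closest precursor of (\ref{eq:original}) is the symmetric rounding of \cite{SRDR}, which has upper and lower correlation bounds for one constraint and blocks of size two. Bansal \cite{Bansal} treats more general constraints, with concentration bounds for linear functions as the guarantee. We know of no proof of (\ref{eq:original}) besides the original one.

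\subsection{Additive pseudo-solutions}
Suppose that $M$ is non-negative and each budget equals one. Following \cite{HPST}, a set of centers is a \emph{$q$-additive pseudo-solution} if each budget can be met by discarding at most $q$ of the centers. Such a set arises when KPR is followed by independent selection. The reason is Theorem 2.2 of \cite{HPST}: given $n$ non-negative, negatively associated random variables, with probability at least $1-\delta$ one can discard $O(\sqrt{n \log (1/\delta)})$ of them so that the rest sum to at most the original mean.

\subsection{Results and methods}
Theorem~\ref{thm:main} proves (\ref{eq:original}), together with the matching lower estimate, for $t \geq 150 m (d+1)$.

The original proof has four ingredients. It bounds one iteration by a hyperbolic cosine (\cite[Lemma 3.9]{HPST}). It then maximizes the resulting function by calculus and a case analysis (Proposition A.2). It uses a Chernoff bound to show that an iteration makes progress even when conditioned to avoid $\cD$ (Proposition 3.6). Finally, it combines these through an exponential potential function, whose increments need a further estimate (Proposition A.3).

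We need none of the four. As in \cite{HPST}, we expand the product defining $Q$, bound the change in each block by the lighter of its two sides, and sum errors of order $1/s^2$ over $s > t$. The new step is to reassemble the whole expansion into a \emph{product}, which can be bounded one factor at a time (Lemma~\ref{lem:step}). This controls both the drift of $Q$ and its mean absolute change, and the second bound makes conditioning on $\cD$ unnecessary. What remains is Chebyshev's inequality and the fact that estimates of the form (\ref{eq:original}) are closed under composition.

Lemma~\ref{lem:step} uses very little about KPR. We exploit this in Theorem~\ref{thm:variant}, which analyzes a variant that makes progress in every iteration and has $m$ in place of $m^2$ in (\ref{eq:original}). This variant is not needed for the main theorem.

The original proof of the tail bound chooses a truncation threshold, applies Chernoff--Hoeffding bounds to two sums, and removes a continuity assumption by smoothing. In Theorem~\ref{thm:tail} we replace all of this by Markov's inequality for one symmetric polynomial.

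\subsection{Notation}
We write $y(A) = \sum_{j \in A} y_j$, and $[[\phi]]$ for the indicator of $\phi$. The block containing $j$ is $\cG(j)$. A \emph{state} is a vector $y \in [0,1]^U$ with $y(G) = 1$ for all $G \in \cG$. For a state $y$, put
$$
T_G(y) = |\{ j \in G : y_j > 0 \}| - 1, \qquad T(y) = \sum_{G \in \cG} T_G(y).
$$
These agree with the quantities of the same names in \cite{HPST}. Unless stated otherwise, the entries of $M$ are arbitrary real numbers. Running times count arithmetic operations.

Given a point $y$ of a bounded polytope, an \emph{unbiased vertex} is a random vertex with mean $y$. It is sampled in the standard way: take a line through $y$ in the smallest face containing $y$, move to one of the two points where the line leaves the face, with probabilities that preserve the mean, and repeat. Each move lowers the dimension of the face.

\subsection{Organization}
Section~\ref{sec:tail} proves the tail bound. Section~\ref{sec:kpr}, which can be read on its own, states the KPR algorithm and proves the main theorem. Section~\ref{sec:variant} treats the variant.

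\section{A tail bound for additive pseudo-solutions}
\label{sec:tail}
Random variables are \emph{negatively associated} \cite{JP} if non-decreasing functions of disjoint subsets of them have non-positive covariance. For non-negative variables, splitting off one factor at a time gives
\begin{equation}
\label{eq:product}
\E \Bigl[ \prod_{i \in S} X_i \Bigr] \leq \prod_{i \in S} \E[X_i] \qquad \text{for every set $S$ of indices.}
\end{equation}
(For unbounded variables, first replace $X_i$ by $\min(X_i,c)$ and then let $c \to \infty$.) We use only this consequence.

\begin{theorem}
\label{thm:tail}
Let $X_1, \dots, X_n$ be non-negative random variables satisfying (\ref{eq:product}), let $\delta \in (0,1)$, and put $k = \lceil \sqrt{2 n \ln(1/\delta)} \, \rceil$. With probability at least $1 - \delta$, there is a set $W$ of at most $k$ indices such that $\sum_{i \notin W} X_i \leq \sum_{i=1}^n \E[X_i]$.
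\end{theorem}

Rounding up affects the order of $k$ only when $\delta$ is near $1$. It is necessary there, as a single Bernoulli variable with mean in $(\delta,1)$ shows.

Applying Markov's inequality to an elementary symmetric polynomial is the method of Schmidt, Siegel and Srinivasan \cite{SSS}; it is used for bounded variables in \cite[Section 8.2]{HPST}. For unbounded variables, these polynomials appear in moment bounds for a single order statistic \cite{Pap} and in tests for the mean \cite{MRSWW}. Here we compare the polynomial with a trimmed sum. The related inequalities of Feige \cite{Feige} and Samuels (see \cite{Ling}) concern the untrimmed sum of independent variables and are not used.

\subsection{Proof of Theorem~\ref{thm:tail}}
Let $\mu = \sum_i \E[X_i]$. We may assume $k < n$ and $0 < \mu < \infty$, since the other cases are trivial. Let $S_j$ be the sum of the variables after the $j$ largest are removed, and let
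$$
H = \sum_{i_1, \dots, i_k \text{ distinct}} X_{i_1} \cdots X_{i_k},
$$
where the sum is over ordered tuples. By (\ref{eq:product}), $\E[H] \leq \mu^k$.

For any $i_1, \dots, i_j$, the variables with other indices sum to at least $S_j$. Summing over $i_k$, then $i_{k-1}$, and so on, gives $H \geq S_0 S_1 \cdots S_{k-1}$. The largest term of $S_j$ is at least $S_j/n$, so $S_{j+1} \leq e^{-1/n} S_j$. Hence
$$
H \geq \prod_{j=0}^{k-1} e^{(k-j)/n} S_k \geq e^{k^2/(2n)} S_k^k \geq S_k^k / \delta .
$$
Markov's inequality now gives $\Pr(S_k > \mu) \leq \Pr(H > \mu^k/\delta) \leq \delta$. \qed

\section{Rounding knapsack-partition systems}
\label{sec:kpr}
Algorithm~\ref{alg:kpr} is the algorithm of \cite{HPST}, written in our notation. Its input is a state $y$ and an integer $t > 12m$. An \emph{iteration} means one pass through the while loop.

\begin{algorithm}[H]
\caption{$\textsc{KPR}(\cG, M, y, t)$}
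\label{alg:kpr}
\begin{algorithmic}[1]
\FOR{each $G \in \cG$}
\STATE Move $y$ to an unbiased vertex of the polytope of states $x$ with $Mx = My$ and $x = y$ outside $G$.
\ENDFOR
\WHILE{$T(y) > t$}
\STATE Sample $\cJ \subseteq \cG$ by including each block independently with probability $3m/T(y)$.
\IF{$\sum_{G \in \cJ} T_G(y) \geq m+1$}
\STATE Take any $v$ supported on the blocks of $\cJ$ such that $Mv = 0$, both $y+v$ and $y-v$ are states, and some fractional entry of $y$ is integral in at least one of them.
\STATE Move $y$ to $y + v$ or $y - v$ according to a fair coin.
\ENDIF
\ENDWHILE
\RETURN $y$
\end{algorithmic}
\end{algorithm}

\subsection{KPR algorithm: formal statement}
We keep the labels (E1)--(E6) of \cite{HPST} for the properties of the output $\tilde Y$. Five of them are elementary:
\begin{itemize}
\item[(E2)] $\E[\tilde Y] = y$;
\item[(E3)] $\tilde Y$ is a state;
\item[(E4)] $M \tilde Y = My$;
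\item[(E5)] $\tilde Y$ has no more than $2t$ fractional entries in total;
\item[(E6)] $\tilde Y$ has no more than $m+1$ fractional entries in any block.
\end{itemize}
Property (E1) is near-independence, which is the main theorem.

\begin{theorem}
\label{thm:main}
Let $\cD$ be a set of $d$ blocks and let $t \geq 150 m (d+1)$. For every $W \subseteq U$, the output $\tilde Y$ of $\textsc{KPR}(\cG,M,y,t)$ satisfies
$$
\bigl| \E[Q(W,\tilde Y)] - Q(W,y) \bigr| \leq Q(W \wedge \cD, y) \bigl( e^{400 (d+1)^2 m^2/t} - 1 \bigr).
$$
\end{theorem}

\subsection{Basic properties and termination of KPR}
The next proposition follows \cite[Section 3.2]{HPST}, with Chebyshev's inequality in place of a Chernoff bound.

\begin{proposition}
\label{prop:basic}
The vector $v$ in line 6 exists. No iteration increases $T(y)$, and, given the past, each iteration decreases it with probability at least $1/8$. The algorithm runs in expected polynomial time and satisfies (E2)--(E6).
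\end{proposition}
\begin{proof}
On the coordinates of $G$, the polytope in line 2 is defined by non-negativity and $m+1$ equations, so its vertices have $T_G \leq m$. In line 6, the condition $y \pm v \geq 0$ means $|v_j| \leq y_j$. Thus zero entries stay zero, no $T_G$ increases, and $T_G \leq m$ throughout the while loop.

Let $Z = \sum_{G \in \cJ} T_G(y)$. Consider the vectors that have zero sum on each block and are supported on the non-zero entries of $y$ in the blocks of $\cJ$. They form a space of dimension $Z$. If $Z \geq m+1$, this space contains some $v \neq 0$ with $Mv = 0$. Scaling it so that $\max_{j: y_j > 0} |v_j|/y_j = 1$ gives a vector as in line 6.

For any vector allowed in line 6, at least one sign creates a new zero, since an entry that rises to $1$ empties the rest of its block. The variable $Z$ has mean $3m$ and variance at most $\frac{3m}{T(y)} \sum_G T_G(y)^2 \leq 3m^2$. By Chebyshev's inequality, $\Pr(Z \leq m) \leq 3/4$. So $T$ decreases with probability at least $1/8$, and the expected number of iterations is at most $8|U|$.

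Every move preserves (E2)--(E4). Finally, a block has no fractional entries if $T_G = 0$, and otherwise has $T_G + 1 \leq 2T_G$ of them. This gives (E5) and (E6).
\end{proof}

\subsection{Property (E1): Proof of Theorem~\ref{thm:main}}
Fix $\cD$ and $d = |\cD|$. We first bound the effect of one step, then that of all iterations spent at one value of $T$, and then compose these bounds. Only the following property of a step matters; its name is borrowed from the spread measures of \cite{Tal}.

\begin{definition}
A random step from a state $y$ to a state $y'$ is \emph{$p$-spread} if $\E[y'] = y$ and
$$
\E \Bigl[ \prod_{j \in S} |y'_j - y_j| \Bigr] \leq \prod_{j \in S} p y_j
$$
for every $S \subseteq U$ whose elements lie in distinct blocks.
\end{definition}

\begin{lemma}
\label{lem:step}
Suppose the step from $y$ to $y'$ is $p$-spread, and $\eta = p(d+1) \leq 1$. Then for every $W \subseteq U$,
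\begin{align}
\E \bigl| Q(W,y') - Q(W,y) \bigr| &\leq e \eta \, Q(W \wedge \cD, y), \label{eq:first} \\
\bigl| \E[Q(W,y')] - Q(W,y) \bigr| &\leq e \eta^2 \, Q(W \wedge \cD, y). \label{eq:second}
\end{align}
\end{lemma}
\begin{proof}
Write $x_G = 1 - y(W \cap G)$ and $x_G + h_G = 1 - y'(W \cap G)$. Then
$$
Q(W,y') - Q(W,y) = \sum_{\emptyset \neq X \subseteq \cG} \Delta_X, \qquad \text{where } \Delta_X = \prod_{G \in X} h_G \prod_{G \notin X} x_G .
$$
Let $A_G$ be whichever of $G \cap W$ and $G \setminus W$ has less $y$-mass, and let $r_G = y(A_G) = \min(x_G, 1-x_G)$. Since $y'(G) = y(G)$, we have $|h_G| \leq \sum_{j \in A_G} |y'_j - y_j|$. Multiplying out and using the spread property gives $\E \prod_{G \in X} |h_G| \leq \prod_{G \in X} p r_G$. As $p = \eta/(d+1)$ and $\eta \leq 1$, for $\ell = 1, 2$ we get
$$
\sum_{|X| \geq \ell} \E |\Delta_X| \leq \eta^{\ell} \sum_{X \subseteq \cG} \, \prod_{G \in X} \frac{r_G}{d+1} \prod_{G \notin X} x_G = \eta^{\ell} \prod_{G \in \cG} \Bigl( x_G + \frac{r_G}{d+1} \Bigr).
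$$
For $G \notin \cD$, bound the factor by $1$, using $r_G \leq 1 - x_G$. For $G \in \cD$, bound it by $(1 + \frac{1}{d+1}) x_G$, using $r_G \leq x_G$. The product is therefore at most $e \prod_{G \in \cD} x_G = e \, Q(W \wedge \cD, y)$.

The case $\ell = 1$ gives (\ref{eq:first}). The case $\ell = 2$ gives (\ref{eq:second}), because $\E[\Delta_X] = 0$ when $|X| = 1$.
\end{proof}

Say that a part of the execution, leading from $y$ to $y'$, has \emph{error $\epsilon$} if, conditional on everything before it,
$$
\bigl| \E[Q(W,y')] - Q(W,y) \bigr| \leq \epsilon \, Q(W \wedge \cD, y) \qquad \text{for all $W \subseteq U$.}
$$

\begin{observation}
\label{obs:compose}
Consecutive parts with errors $\epsilon_1, \dots, \epsilon_k$ together have error $e^{\epsilon_1 + \dots + \epsilon_k} - 1$.
\end{observation}
\begin{proof}
Let the first part lead from $y$ to $y'$. Applying its guarantee to the set $W \wedge \cD$ gives $\E[Q(W \wedge \cD, y')] \leq (1 + \epsilon_1) Q(W \wedge \cD, y)$. So the first two parts together have error $\epsilon_1 + \epsilon_2 (1 + \epsilon_1) = (1+\epsilon_1)(1+\epsilon_2) - 1$. Now induct and use $1 + \epsilon \leq e^{\epsilon}$.
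\end{proof}

For $s > t$, let \emph{stage $s$} consist of the iterations, if there are any, that begin with $T(y) = s$.

\begin{lemma}
\label{lem:stage}
If $s > t \geq 150m(d+1)$, then stage $s$ has error $\epsilon = 16 e \eta^2$, where $\eta = 3m(d+1)/s$.
\end{lemma}
\begin{proof}
An iteration from $y$ to $y'$ in this stage has $\E[y'] = y$ and $|y'_j - y_j| \leq y_j [[\cG(j) \in \cJ]]$. Since blocks join $\cJ$ independently, it is $(3m/s)$-spread, and Lemma~\ref{lem:step} applies with $\eta \leq 1/50$. Fix $W$ and write $R(x) = Q(W \wedge \cD, x)$. By Proposition~\ref{prop:basic}, and by (\ref{eq:first}) for the set $W \wedge \cD$,
\begin{equation}
\label{eq:stall}
\E \bigl[ R(y') \, [[T(y') = s]] \bigr] \leq \tfrac78 R(y) + \E |R(y') - R(y)| \leq \bigl( \tfrac78 + e \eta \bigr) R(y) \leq \tfrac{15}{16} R(y).
\end{equation}

We claim that, from any moment with $T(y) = s$, running until $T$ drops or $n$ iterations have passed has error $\epsilon$. This is clear for $n = 0$. For $n \geq 1$, the first iteration shifts the expectation of $Q(W, \cdot)$ by at most $e \eta^2 R(y)$, by (\ref{eq:second}). If it lowers $T$, we stop. Otherwise, by induction, the remaining iterations shift the conditional expectation by at most $\epsilon R(y')$. By (\ref{eq:stall}), the total shift is at most
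$$
e \eta^2 R(y) + \tfrac{15}{16} \epsilon R(y) = \epsilon R(y),
$$
which proves the claim. The stage ends almost surely and $Q$ is bounded, so we may let $n \to \infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each execution of line 2 has error $0$, because it is unbiased and $Q(W,\cdot)$ is affine in the entries of one block. Since $T$ never increases, the while loop consists of the stages $|U|, |U|-1, \dots, t+1$, in this order. By Lemma~\ref{lem:stage}, their errors sum to at most
$$
144 e \, (d+1)^2 m^2 \sum_{s > t} \frac{1}{s^2} \leq \frac{400 (d+1)^2 m^2}{t}.
$$
Observation~\ref{obs:compose} completes the proof.
\end{proof}

\section{A variant of KPR}
\label{sec:variant}
Lemma~\ref{lem:stage} is needed only because an iteration of KPR may fail to create a zero. We now describe a step with the same spread, up to a constant factor, that always creates at least $m$ zeros.

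\subsection{Rounding with guaranteed progress}
The step moves to a vertex, and we count tight constraints as in Beck and Fiala \cite{BF}. Entries may grow by a factor of at most $4$. One extra equation limits how many of them can reach this cap, so that many of the tight constraints must be zeros. As before, $t > 12m$.

\begin{algorithm}[H]
\caption{$\textsc{VertexKPR}(\cG, M, y, t)$}
\begin{algorithmic}[1]
\STATE Run lines 1--2 of \textsc{KPR}.
\WHILE{$T(y) > t$}
\STATE In each block, group the non-zero entries into disjoint pairs, leaving out at most one entry.
\STATE Choose $6m$ distinct pairs uniformly at random, and let $L$ be the set of their $12m$ elements.
\STATE Move $y$ to an unbiased vertex of the polytope of vectors $x$ that equal $y$ outside $L$ and satisfy
\begin{gather*}
Mx = My, \qquad x_i + x_j = y_i + y_j \ \text{ for each chosen pair } \{i,j\}, \\
0 \leq x_j \leq 4y_j \ \text{ for } j \in L, \qquad \textstyle\sum_{j \in L} x_j/y_j = 12m.
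\end{gather*}
\ENDWHILE
\RETURN $y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:variant}
\textsc{VertexKPR} runs in polynomial time and its output $\tilde Y$ satisfies (E2)--(E6). If $\cD$ is a set of $d$ blocks and $t \geq 36m(d+1)$, then for every $W \subseteq U$,
$$
\bigl| \E[Q(W,\tilde Y)] - Q(W,y) \bigr| \leq Q(W \wedge \cD, y) \bigl( e^{4000 (d+1)^2 m/t} - 1 \bigr).
$$
\end{theorem}
\begin{proof}
Block $G$ supplies $\lfloor (T_G(y)+1)/2 \rfloor \geq T_G(y)/2$ pairs, so there are at least $T(y)/2 > 6m$ pairs to choose from. The polytope contains $y$ and consists of states. It has $7m+1$ equations on the coordinates in $L$, so at a vertex at most $7m+1$ of these coordinates lie strictly between their bounds. By the last equation, at most $3m$ are at their upper bounds. The others, of which there are at least $2m - 1 \geq m$, are zero. Thus every iteration lowers $T$ by at least $m$. Properties (E2)--(E6) follow as in Proposition~\ref{prop:basic}.

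An iteration has $|y'_j - y_j| \leq 3y_j [[j \in L]]$. No pair meets two blocks, so $k$ elements of distinct blocks all lie in $L$ with probability at most $(12m/T(y))^k$. The iteration is therefore $(36m/T(y))$-spread.

For each integer $s \geq 0$, at most one iteration begins with $t + sm < T(y) \leq t + (s+1)m$. Regard this iteration, if there is one, as part $s$ of the execution. By (\ref{eq:second}), the errors of these parts sum to at most
$$
\sum_{s \geq 0} e \Bigl( \frac{36m(d+1)}{t+sm} \Bigr)^2 \leq 1296 e \, (d+1)^2 m^2 \Bigl( \frac{1}{t^2} + \frac{1}{mt} \Bigr) \leq \frac{4000 (d+1)^2 m}{t}.
$$
Line 1 has error $0$, so Observation~\ref{obs:compose} gives the result.
\end{proof}

No rounding algorithm can improve on the order $m/t$.

\begin{proposition}
Let $t$ be a positive multiple of $m$. There are $\cG, M, y$ such that every random vector $\tilde Y$ satisfying (E2)--(E5) has $\E[Q(W,\tilde Y)] \geq Q(W,y) + \frac{m}{16t}$ for some $W$ of size two.
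\end{proposition}
\begin{proof}
Take $2t$ blocks $\{i, \bar i\}$, with all entries of $y$ equal to $1/2$. Split the indices $i$ into $m$ groups of size $g = 2t/m$, and let each row of $M$ sum the entries $y_i$ over one group. By (E5), at least $t$ blocks of $\tilde Y$ are always integral, so $\sum_i \operatorname{Var}(\tilde Y_i) \geq t/4$. Some group contributes at least $g/8$ to this sum.

The sum of the $\tilde Y_i$ over that group is constant. Hence the covariances of its ordered pairs of distinct indices add up to at most $-g/8$, and some pair $i \neq j$ has covariance at most $-1/(8g)$. For $W = \{\bar i, j\}$ we have $Q(W,y) = 1/4$, while $\E[Q(W,\tilde Y)] = \E[\tilde Y_i (1 - \tilde Y_j)] \geq 1/4 + 1/(8g)$.
\end{proof}

\subsection{Finishing with independent selection}
Theorems~\ref{thm:tail} and~\ref{thm:variant} combine as in \cite[Theorem 4.1]{HPST}. For a given additive error $\gamma$, the resulting bound on the number of discarded items is smaller by a factor of order $\sqrt m$ than the one obtained from (\ref{eq:original}).

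\begin{corollary}
Let $M$ be non-negative, let $y$ be a state with $My \leq \vec 1$, and let $\gamma, \delta \in (0,1/2]$. In polynomial time one can sample an integral state $Y$ such that $\E[Y] = y$ and $|\Pr(Y(W) = 0) - Q(W,y)| \leq \gamma$ for all $W \subseteq U$. With probability at least $1 - \delta$, its support is an $O\bigl(\sqrt{(m/\gamma) \log(m/\delta)}\,\bigr)$-additive pseudo-solution.
\end{corollary}
\begin{proof}
Run \textsc{VertexKPR} with $t = \lceil 8000m/\gamma \rceil$, and obtain $Y$ by independent selection from its output $\tilde Y$. Then $\E[Y] = y$ and $\Pr(Y(W) = 0) = \E[Q(W,\tilde Y)]$. By Theorem~\ref{thm:variant} with $\cD = \emptyset$, the latter is within $e^{\gamma/2} - 1 \leq \gamma$ of $Q(W,y)$.

Now condition on $\tilde Y$, which has at most $t$ non-integral blocks, and fix a row $M_k$ of $M$. The costs of the items selected from these blocks are independent and non-negative. Their total mean, plus the cost of the integral blocks, is $M_k \tilde Y \leq 1$. By Theorem~\ref{thm:tail}, with probability at least $1 - \delta/m$ this budget is met after discarding at most $\lceil \sqrt{2t \ln(m/\delta)} \, \rceil$ items. A union bound over the rows finishes the proof.
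\end{proof}

\end{document}
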